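# Provable Exact Reconstruction from Max-Margin Shallow Networks in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a trained 2-layer ReLU classifier with multivariate input determines a finite set of candidates for its training points, as it does with univariate input. We prove that it does in every fixed dimension $d\ge2$, when the network globally maximizes the margin and one of two overlapping classes is sufficiently rare. Almost every rare example is then exactly an intersection point of the neurons' hyperplanes. This yields a polynomial-time attack that needs neither the margin value nor the initialization. It recovers a constant fraction of the rare class exactly, and a $1-o(1)$ fraction of its outputs are training points.

## 1 Introduction

Training a homogeneous network with the logistic loss drives it toward a KKT point of a margin-maximization problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Haim et al. (2022) turned this fact into an empirical reconstruction attack. Smorodinsky, Vardi and Safran (2024) gave the first guarantee in this setting. From a locally optimal univariate network with a known margin value and an always-active neuron, they build a finite set of which at least a quarter are training points.

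Their candidates are breakpoints and margin crossings. When $d\ge2$ these become hyperplanes and hypersurfaces, so the set is no longer finite. Moreover, Refael et al. (2025) show that very different multivariate datasets can satisfy the KKT conditions for the same weights. This suggests that exact candidates might be peculiar to one dimension.

There is, however, a natural finite set in every dimension: the *vertices* at which $d$ of the neurons' hyperplanes meet. We ask whether these vertices are training points, and whether an attacker can tell which ones are. For a rare class, we answer the first question positively for almost all of its examples, and the second for a constant fraction of them.

Section 2 states our assumptions, Section 3 presents the attacks, and Section 4 treats approximately optimal networks. The main proofs are in the appendices.

### Our contributions

Suppose that there are $n$ positive and $r$ negative examples, with $n\ge r^{8d^2}$.

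- We prove that in every max-margin network, all but $o(r)$ negative examples are vertices. We also determine the maximum margin up to a factor $1+o(1)$ (Theorem 3.2).
- We give a list of about $r^d$ vertices that contains almost the whole negative class. Its size is independent of $n$ and of the width (Theorem 3.3).
- We give an attack that outputs $\Omega(r)$ points, almost all of which are exactly training points. It also recovers the margin value (Theorem 3.4).
- For networks within a factor $1+\epsilon$ of optimal, we show that most negative examples are within $O(\epsilon n^{-1/d})$ of a vertex (Theorem 4.1).

### Related Work

**Provable reconstruction.** The closest work is Smorodinsky et al. (2024). They allow arbitrary data and local optima, but need $d=1$. We allow any fixed $d\ge2$, but need random imbalanced data and global optima. Loo et al. (2024) prove reconstruction in the kernel regime, given the initialization. Shen et al. (2026) prove identifiability from the KKT equations for polynomial activations of degree at least three. The preprint arXiv:2612.09583 gives local uniqueness for sufficiently wide networks. We know of no earlier guarantee of exact reconstruction from a multivariate max-margin ReLU network.

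**Minimum-norm networks.** The convex duality we use is standard (Bach, 2017; Wei et al., 2019). Pilanci (2023) shows that optimal or nearly optimal networks can be built from neurons whose hyperplanes pass through training samples. An attack needs more: that *every* optimum has this form, and that enough hyperplanes pass through the same sample. With penalized biases, breakpoints can lie off the data even for $d=1$ (Boursier and Flammarion, 2023). Our use of the Radon transform follows Ongie et al. (2020).

**Label noise.** Our data model includes a constant target with a few randomly flipped labels. Kornowski et al. (2023) study generalization for noisy constant targets, in dimension one and in high dimension.

## 2 Preliminaries and notation

Let $B(R)$ be the closed ball of radius $R$ about the origin of $\mathbb R^d$, let $\mathbb B=B(1)$, and write $\tilde x=(x,1)$.

**Assumption 2.1 (data).** The dimension $d\ge2$ and a constant $\kappa\geq 1$ are fixed. The positive examples form a set $X$ of $n$ i.i.d. points. The negative examples form an independent set $Z$ of $r$ i.i.d. points. Both laws are supported on $\mathbb B$, where their densities lie in $[1/\kappa,\kappa]$. We let $r\to\infty$ with $n\ge r^{8d^2}$.

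For $\Phi(x)=\sum_{j=1}^k v_j[w_j^\top x+b_j]_+$ with parameter vector $\theta$, the max-margin problem is
$$\min_\theta\tfrac12\|\theta\|^2\quad\text{s.t.}\quad \Phi\ge1\text{ on }X,\qquad \Phi\le-1\text{ on }Z.\tag{1}$$

**Assumption 2.2 (network).** The width satisfies $k>n+r$, and $\theta$ is a positive multiple of a global minimizer of (1).

Such networks arise as limits of optimal networks under vanishing weight decay (Wei et al., 2019). Under convergence assumptions, they also arise from gradient flow at infinite width (Chizat and Bach, 2020). The margin value is $m=\min_{x\in X\cup Z}|\Phi(x)|$.

After discarding zero neurons and rescaling the others, we write
$$\Phi(x)=\sum_j a_j[u_j^\top\tilde x]_+,\qquad u_j=(w_j,b_j),\quad\|u_j\|=1 .$$
We call $|a_j|$ the *weight* of neuron $j$, and $V=\sum_j|a_j|$ the *cost* of the network. The *positive neurons* are $J_+=\{j:a_j>0\}$. The *kink* of neuron $j$ is $H_j=\{x:u_j^\top\tilde x=0\}$. A *vertex* is the unique common point of the kinks of some $d$ positive neurons. A positive neuron is *anchored* if its kink contains $d$ points of $Z$.

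"W.h.p." means with probability tending to one. All $o(\cdot)$ estimates hold in probability, uniformly over the minimizers of (1).

## 3 Multivariate input

### 3.1 Warming up – the case $r=1$

With one negative example, the basic effect needs neither randomness nor optimality.

**Theorem 3.1.** *Let $X\subset\mathbb B$ be finite and let $Z=\{z\}\subset\mathbb B$. At every KKT point of (1), the kink of every positive neuron contains $z$. In particular, if the network has a vertex, that vertex is $z$.*

*Proof.* Stationarity gives $|v_j|=\|(w_j,b_j)\|$ before rescaling. Hence
$$\operatorname{sign}(a_j)u_j=q_j-\lambda_z\sigma_{zj}\tilde z,\qquad q_j=\sum_{x\in X}\lambda_x\sigma_{xj}\tilde x,$$
where the multipliers are nonnegative and the $\sigma$'s are ReLU subgradients. Since $\Phi(z)<0$, some negative neuron $i$ has $u_i^\top\tilde z>0$.

Let $j\in J_+$. If $u_j^\top\tilde z>0$, then
$$u_j^\top u_i=(q_j-\lambda_z\tilde z)^\top u_i\le(q_i-\lambda_z\tilde z)^\top u_i=-1.$$
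So $u_j=-u_i$, although both neurons are active at $z$. If $u_j^\top\tilde z<0$, then $u_j=q_j$. But $q_j^\top\tilde z\ge0$, because $\tilde x^\top\tilde z\ge0$ on $\mathbb B$. Both cases are impossible. ∎

### 3.2 The general case

Near a negative example $z$, the positive examples are about $\delta=n^{-1/d}$ apart, so the network needs a narrow dip at $z$. We measure the price of this dip as follows. Put
$$Y_z=(X-z)/\delta,\qquad\|w\|_z=\|(w,-w^\top z)\|.$$
A *cone* is a finite sum $K(y)=\sum_i[w_i^\top y]_+$, and its *price* is $\sum_i\|w_i\|_z$. Let $P_z$ be the least price of a cone with $K\ge1$ on $Y_z$.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the following hold.*

1. *All but $o(r)$ points $z\in Z$ are vertices, satisfy $\Phi(z)=-m$, and are strict local minima of $\Phi$.*
2. *The anchored neurons have total weight $(\frac12+o(1))V$. The other positive neurons have total weight $o(V)$.*
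3. *We have $V/m=(\frac4d+o(1))\,n^{1/d}\sum_{z\in Z}P_z$, which is $\Theta(rn^{1/d})$ w.h.p.*

The constant $4/d$ has three sources. Each dip has depth $2$. Positive neurons must be offset by an equal weight of negative neurons. Finally, one hyperplane can serve $d$ dips at once.

The proof establishes item 3 first. The matching bounds force the dual multipliers near most $z$ to be almost optimal for the local problem, and such multipliers surround $z$ from all sides. A kink that narrowly misses $z$ could then be improved by moving it onto $z$. Thus an asymptotic estimate yields an exact incidence. See Appendix C.

### 3.3 Two attacks based on Theorem 3.2

For a point $p$, a set $J\subseteq J_+$ and an integer $q\ge1$, define the score
$$s_q(p,J)=\min_{e_1,\dots,e_q\ne0}\ \sum_{\substack{j\in J:\ p\in H_j\\ w_j^\top e_i\neq0\ \text{for all }i}}a_j .$$
This is the weight passing through $p$ that survives the removal of all kinks containing one of $q$ chosen lines through $p$. Only vertices have a positive score. At a vertex it suffices to try vectors $e_i$ orthogonal to $d-1$ independent normals. So for fixed $d$ and $q$, all scores can be computed with $\mathrm{poly}(k)$ arithmetic operations.

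**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, let $\eta=\eta(r)\to0$ arbitrarily slowly, and let $S=\{p:s_1(p,J_+)\ge\eta V/r\}$. Then $|S|\le(r/\eta)^d$ and $|Z\setminus S|=o(r)$.*

This list may contain accidental crossings of kinks that serve different examples. The next algorithm filters them out.

> **Algorithm 1: Extract training points**
>
> 1. Set $S\leftarrow\emptyset$ and $J\leftarrow J_+$.
> 2. While some $p$ has $s_{d^2}(p,J)\ge\eta V/r$, add $p$ to $S$ and delete from $J$ every neuron whose kink contains $p$.
> 3. Return $S$.

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, there are $\eta_0,c>0$, depending only on $d$ and $\kappa$, such that for every fixed $\eta\in(0,\eta_0]$ the output of Algorithm 1 satisfies*
$$|S\cap Z|\ge cr\ \text{ w.h.p.},\qquad |S\setminus Z|=o(r).$$
*Moreover, w.h.p. the most frequent value of $\Phi$ on $S$ is $-m$.*

Since $\eta$ is flexible, the attacker needs to know $r$ only up to a constant factor. The idea is that at an accidental crossing, $d^2$ lines suffice to remove all anchored kinks. In contrast, a constant fraction of the negative examples sit in nearly spherical gaps of $X$, and the cheapest dip in such a gap uses kinks in all directions. Both theorems are proved in Appendix D.

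## 4 Beyond exact optimality

Training reaches the maximum margin only in the limit. The next result assumes closeness in objective value alone. Let $V^*$ be the optimal value of (1) for $k>n+r$.

**Theorem 4.1.** *Under Assumption 2.1, for every $\eta>0$ there is $C_\eta$ such that, for large $r$, the following holds with probability at least $1-\eta$. Take any $0<\epsilon\le1/C_\eta$ and any network, of any width, that is feasible for (1) and has cost at most $(1+\epsilon)V^*$. Then all but $\eta r$ points of $Z$ are within distance $C_\eta\,\epsilon\,n^{-1/d}$ of one of its vertices.*

## 5 Summary and discussion

Exact candidate sets exist in every fixed dimension. Margin maximization makes a 2-layer network store a rare class at the intersections of its kinks, where an attacker can read it off.

**Limitations and future work.** For $r>1$ our proof uses global optimality, and we do not know whether KKT points suffice. The constants depend on $d$, and the required imbalance is severe; we did not optimize the exponent $8d^2$. Theorem 3.3 finds almost all of $Z$ and Theorem 3.4 makes almost no mistakes, but we have not shown that one attack does both.

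## Appendix A. Notations and duality

By homogeneity we take $m=1$, and we assume that $r$ is large. Constants $c,C>0$ depend only on $d$ and $\kappa$ unless stated otherwise. Put
$$\gamma=r^{-d-2},\qquad\rho=r^{-2d-8},\qquad\text{so that}\quad\delta\le r^{-8d}\le r^{-4}\rho .$$

**Lemma A.1.** *There are multipliers $\lambda_x,\lambda_z\ge0$ with total sum $V$ such that*
$$\nu(f)=\sum_{x\in X}\lambda_xf(x)-\sum_{z\in Z}\lambda_zf(z)$$
*satisfies $|\nu(f)|\le\operatorname{cost}(f)$ for every network $f$. With $g(u)=\nu(x\mapsto[u^\top\tilde x]_+)$, every minimizer has $g(u_j)=\operatorname{sign}(a_j)$, and has $\Phi(z)=-1$ whenever $\lambda_z>0$.*

*Proof.* The cost of a network is the least value of $\frac12\|\theta\|^2$ over rescalings of its neurons. For each unit $u$, form the vector in $\mathbb R^{n+r}$ of the neuron's outputs multiplied by the labels. Let $\mathcal C$ be the compact convex hull of these vectors and their negatives. Since $k>n+r$, Carathéodory's theorem and the minimax theorem give
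$$1/V=\max_{c\in\mathcal C}\min_ic_i=\min_p\max_{c\in\mathcal C}p^\top c,$$
where $p$ ranges over probability vectors. Take $\lambda=Vp$ for an optimal $p$. The last two claims follow from equality in $V\le\nu(\Phi)=\sum_ja_jg(u_j)\le V$. ∎

For a finitely supported measure $\mu\ge0$ on $\mathbb R^d$, let $|\mu|$ be its mass and let $h_\mu(w)=\sum_y\mu(y)[w^\top y]_+$. If $h_\mu\le\|\cdot\|_z$, then the $\mu$-integral of any cone is at most its price. We call such a measure *admissible* if it is supported on $Y_z$. The same minimax argument gives
$$P_z=\max\{|\mu|:\mu\text{ admissible}\},$$
and shows that an optimal cone exists.

## Appendix B. The local problem

Let $\ell_z=\min_{y\in Y_z}\|y\|$. Call $z$ *$\epsilon$-round* if $\|z\|\le\epsilon$, $\ell_z\ge1$, and every unit vector is within $\epsilon$ of $Y_z$.

Given constants $L,R\ge1$ and $\sigma>0$, call $z$ *regular* if:

- **(R1)** $\|z\|\le1-1/L$ and $1/L\le P_z\le L$.
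- **(R2)** For every unit $e$, there are $y\in Y_z$ and $t\in[0,R/2]$ with $\|y-te\|\le1/(20L)$.
- **(R3)** Any $d$ or fewer distinct points $y_i\in Y_z\cap B(2R)$ satisfy $\|\sum_i\alpha_iy_i\|\ge\sigma\|\alpha\|_1$ for all $\alpha$.

**Lemma B.1.**

(a) *W.h.p., each point of $Z$ is at distance at least $\gamma$ from the hyperplane through any $d$ others, and the first coordinates of the points of $Z$ differ by at least $r^{-3}$.*

(b) *W.h.p., $\sum_{z\in A}P_z\le C|A|^{1/3}r^{2/3}$ for all $A\subseteq Z$.*

(c) *For fixed $\epsilon\in(0,\frac12]$, w.h.p. at least $c(\epsilon)r$ points are $\epsilon$-round. Also, $\sum_zP_z=\Theta(r)$ w.h.p.*

(d) *For every $\epsilon>0$ and every sufficiently large $L$, there are $R,\sigma$ such that, for large $r$, a point of $Z$ is regular with probability at least $1-\epsilon$.*

*Proof.* (a) By a union bound, the failure probability is at most $Cr^{d+1}\gamma+Cr^{-1}=O(1/r)$.

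(b) A cone has Lipschitz constant at most its price, and the cone $\|y\|_1/\ell_z$ is feasible. Hence
$$1/\ell_z\le P_z\le C/\ell_z.\tag{2}$$
Given $X$, the $P_z$ are i.i.d., and $\Pr[\ell_z\le s\mid X]\le Cn(s\delta)^d=Cs^d$. As $d\ge2$, the variables $P_z^{3/2}$ are stochastically dominated by a fixed integrable variable. So $\sum_zP_z^{3/2}\le Cr$ w.h.p., and Hölder's inequality applies.

(c) W.h.p. at least $c\epsilon^dr$ points have $\|z\|\le\epsilon$, and the balls of radius $2\delta$ around them are disjoint. Condition on $Z$. The union of these balls has probability $p\le Cr/n$. By Le Cam's inequality, the restriction of $X$ to it is within total variation $np^2=o(1)$ of a Poisson process.

After rescaling by $1/\delta$, this process has intensity in $[1/\kappa,\kappa]$. Under it the points are therefore round independently, each with probability bounded below in terms of $\epsilon$. This gives the count. Round points have $P_z\ge\frac12$ by (2), which together with (b) gives the last claim.

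(d) For $\|z\|\le1-1/L$, fixed $s$ and large $n$, we have $\Pr[\ell_z>s]\le e^{-cs^d}$. With (2) and the bound in (b), this handles (R1) for large $L$.

For (R2), take a $1/(20LR)$-net of the sphere, of size $(CLR)^{d-1}$. For each net direction $e$, the $1/(40L)$-neighborhood of the segment $[0,R/2]e$ misses $Y_z$ with probability at most $\exp(-cRL^{1-d})$. The union bound is small for large $R$.

For (R3), the expected number of violating $i$-tuples is at most $\kappa^i$ times the volume of the violating tuples in $B(2R)^i$. This volume tends to zero with $\sigma$. ∎

By (b), (d) and Markov's inequality, both the number of irregular points and the sum of their $P_z$ can be made an arbitrarily small multiple of $r$, with probability arbitrarily close to one. We may therefore prove $o(r)$ estimates over regular points for fixed $L,R,\sigma$, and then drop the restriction. We call this step *removing regularity*.

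**Lemma B.2.** *Let $z$ be regular and let $K(y)=\zeta^\top y+K_0(y)$, where $K_0$ is a cone of price at most $2L$. If $K\ge1$ on $Y_z\cap B(R)$, then $K(y)\ge\|y\|/R$ for all $y$.*

*Proof.* If $\zeta\ne0$, apply (R2) to $e=-\zeta/\|\zeta\|$. The resulting $y$ has $1/L\le\|y\|\le R$, by (2) and (R1). So $e^\top y\ge\|y\|-1/(10L)\ge\|y\|/2$. Thus $0<K(y)\le(2L-\|\zeta\|/2)\|y\|$, which gives $\|\zeta\|\le4L$.

Hence $K$ is $6L$-Lipschitz. For any unit $e$, (R2) now gives $tK(e)\ge1-\frac6{20}\ge\frac12$ for some $t\in[0,R/2]$. ∎

**Lemma B.3.** *Let $z$ be regular and let $\mu$ be admissible with $|\mu|\ge P_z-\epsilon$. Then*
$$\sum_{\|y\|>2R}\mu(y)\|y\|\le2R\epsilon,\qquad\Big\|\sum_y\mu(y)y\Big\|\le R\epsilon .$$
*Moreover, there is $\epsilon_0=\epsilon_0(L,R,\sigma)\in(0,\frac1{2L})$ such that if $\epsilon\le\epsilon_0$, the restriction $\mu'$ of $\mu$ to $B(2R)$ satisfies $h_{\mu'}(w)\ge\epsilon_0\|w\|$ for all $w$.*

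*Proof.* Let $p=\sum_y\mu(y)y$. Since $h_\mu(w)-h_\mu(-w)=w^\top p$, adding a unit atom at $-p$ turns $h_\mu(w)$ into $\max\{h_\mu(w),h_\mu(-w)\}$. This is still at most $\|w\|_z$. Integrating an optimal cone $K$ against the enlarged measure gives
$$\sum_y\mu(y)(K(y)-1)+K(-p)\le P_z-|\mu|\le\epsilon .$$
All terms are nonnegative, and $K(y)\ge\|y\|/R$ by Lemma B.2. This proves the first two bounds. They imply $|\mu'|\ge1/L-2\epsilon$ and $\|\sum_y\mu'(y)y\|\le3R\epsilon$.

Fix a unit $w$ and put $h=h_{\mu'}(w)$. Then $\sum_y\mu'(y)|w^\top y|\le2h+3R\epsilon$. Fewer than $d$ points of $Y_z\cap B(2R)$ have $|w^\top y|<\sigma$. Otherwise (R3) would express $w=\sum_i\alpha_iy_i$ in terms of $d$ such points with $\|\alpha\|_1\le1/\sigma$, giving $w^\top w<1$.

The other points have total mass $q\le(2h+3R\epsilon)/\sigma$. Applying (R3) to the exceptional points gives
$$\sigma(1/L-2\epsilon-q)\le3R\epsilon+2Rq .$$
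This is impossible if $\epsilon$ and $h$ are both sufficiently small. ∎

## Appendix C. Proof of Theorem 3.2

We work on the event of Lemma B.1(a). For any $d+1$ points of $Z$, let $e_z\in\mathbb R^{d+1}$ be the basis dual to the vectors $\tilde z$. The affine function $e_z^\top\tilde x$ has slope at most $1/\gamma$ and vanishes somewhere in $\mathbb B$, so $\|e_z\|\le2/\gamma$. Expanding $u=\sum_z(u^\top\tilde z)e_z$ then shows that, for every unit $u$,
$$T(u)=\{z\in Z:|u^\top\tilde z|\le\gamma/(4d)\}\quad\text{has at most }d\text{ points.}\tag{3}$$

### C.1 The upper bound

Let $\pi(x)$ be the point of $Z$ nearest to $x$. Put $X_z=\{x\in X:\pi(x)=z\}$ and $\beta_z=\sum_{x\in X_z}\lambda_x-\lambda_z$.

**Lemma C.1.** *We have $M:=\sum_{x\in X}\lambda_x\|x-\pi(x)\|\le Cr^2$ and $|\beta_z|\le Cr^5$.*

*Proof.* For a unit $\omega$, let $f_\omega(x)=\min_z|\omega^\top(x-z)|$. This is a piecewise linear function of $\omega^\top x$ with slopes $\pm1$ and at most $2r$ breakpoints, all in $[-1,1]$. So it has cost at most $Cr$. It vanishes on $Z$, hence $\sum_x\lambda_xf_\omega(x)\le Cr$.

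For uniform $\omega$ and unit $e$, we have $\Pr[|\omega^\top e|\le s]\le Cs$. A union bound over $Z$ gives $\mathbb E_\omega f_\omega(x)\ge c\|x-\pi(x)\|/r$, which proves the first claim.

Now let $f$ be the hat function of the first coordinate with $f(z)=1$ and half-width $r^{-3}$. It vanishes on $Z\setminus\{z\}$, and its cost and Lipschitz constant are at most $Cr^3$. The second claim follows from $\nu(f)=\beta_z+\sum_x\lambda_x(f(x)-f(\pi(x)))$. ∎

The following quantity measures how much $g$ drops when a kink moves off $z$:
$$D_z(w,t)=\sum_{x\in X_z}\lambda_x\min\big\{|t|,\,[-\operatorname{sign}(t)\,w^\top(x-z)]_+\big\}.$$

**Lemma C.2.** *Let $u=(w,b)$ be a unit vector and put $t_z=u^\top\tilde z$. Let $T\subseteq Z$, suppose that $t_z,t_z'\in[-\rho,\rho]$ for $z\in T$, and put $\Delta=\max_{z\in T}|t_z-t_z'|$. Then*
$$\Big|g(u)+\sum_{z\in T}\big(D_z(w,t_z)-D_z(w,t_z')\big)\Big|\le1+\frac{\Delta}{r\rho}.$$

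*Proof.* The identity $[t+s]_+=[t]_++[s]_+-\min\{|t|,[-\operatorname{sign}(t)s]_+\}$ gives, for every $u=(w,b)$,
$$g(u)=\sum_z\beta_z[u^\top\tilde z]_++\sum_x\lambda_x[w^\top(x-\pi(x))]_+-\sum_zD_z(w,u^\top\tilde z).$$
We use three Lipschitz bounds.

- The first two sums are $Cr^6$-Lipschitz in $u$, by Lemma C.1.
- The Lipschitz constants of the $D_z$ in $w$ add up to at most $M$.
- For $\|w\|\le1$, their Lipschitz constants in $t$ on the half-lines $|t|\ge\gamma/(8d)$ add up to at most $8dM/\gamma$. Indeed, only points with $\|x-z\|\ge\gamma/(8d)$ contribute.

Since $T\subseteq T(u)$, we can extend $T(u)$ to $d+1$ points of $Z$ and set $u'=u+\sum_{z\in T}(t_z'-t_z)e_z$. Then $\|u'-u\|\le2d\Delta/\gamma=o(\gamma)$. We have $u'^\top\tilde z=t_z'$ on $T$ and $u'^\top\tilde z=t_z$ on $T(u)\setminus T$. For every other $z$, the values $u'^\top\tilde z$ and $t_z$ lie on the same one of the two half-lines.

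So the expression inside the absolute value differs from $g(u')$ by at most
$$C(r^6+r^2/\gamma)\Delta/\gamma\le Cr^{2d+6}\Delta .$$
Finally, $|g(u')|\le\|u'\|\le1+2d\Delta/\gamma$, and $1/(r\rho)=r^{2d+7}$. ∎

Let $\mu_z$ place mass $\delta\lambda_x$ at $(x-z)/\delta$ for each $x\in X$ with $\|x-z\|\le\rho$. These points belong to $X_z$. The multipliers of the points of $X$ farther than $\rho$ from $Z$ add up to at most $M/\rho$. Lemma C.1 therefore gives
$$\delta\lambda_z=|\mu_z|+o(1)\ \text{ uniformly in }z,\qquad\delta V=2\sum_z|\mu_z|+o(1).\tag{4}$$

Let $c_z$ be the least number $\ge2/d$ for which $\mu_z/c_z$ is admissible, and put $\Lambda=\frac2d\sum_zP_z$.

**Lemma C.3.** *We have $\sum_z|\mu_z|\le\sum_zc_zP_z=\Lambda+o(r)$.*

*Proof.* The inequality is admissibility. Write $F_z(w)=h_{\mu_z}(w)/\|w\|_z$. Suppose that a hyperplane with unit coefficient vector $u=(w,b)$ contains $T\subseteq Z$. For $z\in T$ we have $\|w\|_z=1$ and $D_z(w,-\rho)\ge h_{\mu_z}(w)$. Lemma C.2 with $t_z=0$ and $t_z'=-\rho$, together with $g(u)\le1$, gives
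$$\sum_{z\in T}F_z(w)\le2+1/r.\tag{5}$$
Taking $|T|=1$ shows that $c_z\le3$. As $h_{\mu_z}$ is convex and positively homogeneous, each $F_z$ is then $C$-Lipschitz on the unit sphere.

By Lemma B.1(b), it suffices to show for each fixed $\epsilon>0$ that w.h.p. fewer than $\epsilon r$ points have $c_z>2/d+\epsilon$. Suppose otherwise. Pigeonholing over a net of the sphere gives $\eta=\eta(\epsilon)>0$, a unit $\omega$, and a set $A$ of at least $\eta r$ points such that $F_z(w)>2/d+\epsilon/2$ for all $z\in A$ and all unit $w$ within $\eta$ of $\omega$. We will find $d$ points of $A$ on a hyperplane with such a normal, contradicting (5).

Let $s,s'$ be small constants. Some slab of width $s$ with normal $\omega$ holds at least $\eta sr/3$ points of $A$. By the Vapnik–Chervonenkis theorem, w.h.p. every intersection of two orthogonal slabs of widths $s$ and $2s'$ holds at most $Css'r$ points of $Z$. Choose $s'$ with $Cs'<\eta/3$.

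We can then pick $z_1,\dots,z_d\in A$ in the slab, one at a time, so that the projection of each onto $\omega^\perp$ is at distance at least $s'$ from the affine hull of the earlier projections. The hyperplane through these points is the graph of an affine function on $\omega^\perp$ with slope at most $C(s')s$. For small $s$, its normal is within $\eta$ of $\omega$. ∎

### C.2 The lower bound

The following definitions, and (6)–(7), apply to any network feasible for (1). Put
$$J_z=\{j\in J_+:|u_j^\top\tilde z|\le\rho\},\qquad W_z=\delta\sum_{j\in J_z}a_j,\qquad N_j=|\{z:j\in J_z\}| .$$
By (3), $N_j\le d$.

Consider the ball of radius $\rho$ about $z$. Positive neurons outside $J_z$ are affine on it. Negative neurons are concave, so each lies below a supporting affine function at $z$. For $j\in J_z$ we use $[t+s]_+-[t]_+\le[s]_+$. Hence, for some vector $\zeta_z$ and all $\|y\|\le\rho/\delta$,
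$$\frac{\Phi(z+\delta y)-\Phi(z)}2\le K_z(y):=\zeta_z^\top y+\frac\delta2\sum_{j\in J_z}a_j[w_j^\top y]_+ .\tag{6}$$
In particular, $K_z\ge1$ on $Y_z\cap B(\rho/\delta)$. The cone in (6) has price at most $(1+\rho)W_z/2$. If $z$ is regular and $W_z\le3L$, Lemma B.2 gives, for all $y$ and all unit $e$,
$$K_z(y)\ge\frac{\|y\|}R,\qquad\delta\sum_{j\in J_z}a_j|w_j^\top e|=2K_z(e)+2K_z(-e)\ge\frac4R.\tag{7}$$

**Lemma C.4.** *For a minimizer, $\sum_z[2P_z-W_z]_+=o(r)$, and the total weight $V_-$ of the negative neurons satisfies $\delta V_-\ge\Lambda-o(r)$.*

*Proof.* Let $z$ be regular. By Lemma B.3 with $\epsilon=0$, an optimal admissible measure is supported in $B(2R)$ and has zero first moment. Integrating $K_z\ge1$ against it gives $2P_z\le(1+\rho)W_z$. Removing regularity proves the first claim.

For the second claim we use the range and support theorems for the Radon transform (Helgason, 1999, Ch. I, §2). They state the following. Let $F(\omega,t)$ be a smooth even function on $\mathbb S^{d-1}\times\mathbb R$ that vanishes for $|t|\ge1$. Suppose that for each $i\ge0$, the moment $\int F(\omega,t)t^i\,dt$ is the restriction of a homogeneous polynomial of degree $i$ in $\omega$. Then $F$ is the Radon transform of a smooth function supported in $\mathbb B$.

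Let $\chi:\mathbb R\to[0,1]$ be smooth, even, supported in $(-1,1)$, and equal to $1$ for $|t|\le1-1/(2L)$. Put $\phi(t)=\sqrt{1+t^2}\,\chi(t)$. The odd moments of $F(\omega,t)=\phi''(t)$ vanish, and its even moments are multiples of $\|\omega\|^i$. So $F$ is the Radon transform of some $\psi$ supported in $\mathbb B$. For a unit vector $u=(\omega,-t)/\sqrt{1+t^2}$,
$$\int[u^\top\tilde x]_+\,\psi(x)\,dx=\frac1{\sqrt{1+t^2}}\int[s-t]_+\,\phi''(s)\,ds=\chi(t).$$
Constant neurons contribute zero, because $\int\psi=0$.

Let $J$ be the union of the sets $J_z$ over regular $z$. The kinks of these neurons pass within $1-1/(2L)$ of the origin, so $\int\Phi\psi\ge\sum_{j\in J}a_j-V_-$. On the other hand, $\Phi$ is $V$-Lipschitz, and every point of $\mathbb B$ is within $o(1)$ of both $X$ and $Z$. Thus $\sup_{\mathbb B}|\Phi|=o(V)$. Since $\delta V=O(r)$ by (4) and Lemma C.3,
$$\delta V_-\ge\delta\sum_{j\in J}a_j-o(r)\ge\frac1d\sum_{z\text{ regular}}W_z-o(r)\ge\frac2d\sum_{z\text{ regular}}P_z-o(r).$$
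Removing regularity completes the proof. ∎

### C.3 From asymptotics to exact incidences

Combining (4) with Lemmas C.3 and C.4 gives
$$2\Lambda+o(r)\ \ge\ \delta V=\frac1d\sum_zW_z+\delta\sum_{j\in J_+}\Big(1-\frac{N_j}d\Big)a_j+\delta V_-\ \ge\ 2\Lambda-o(r).$$
So every inequality used is tight up to $o(r)$. That is, $\delta V=2\Lambda+o(r)$, $\delta V_-=\Lambda+o(r)$, and
$$\sum_z\Big(P_z-\frac{|\mu_z|}{c_z}\Big)=o(r),\qquad\sum_z|W_z-2P_z|=o(r),\qquad\delta\sum_{j\in J_+:\,N_j<d}a_j=o(r).\tag{8}$$
With Lemma B.1(b), this gives
$$\sum_{z\in A}W_z\le C|A|^{1/3}r^{2/3}+o(r)\qquad\text{uniformly in }A\subseteq Z.\tag{9}$$

Call a regular point *surrounded* if $|\mu_z|/c_z\ge P_z-\epsilon_0$. The first sum in (8) has nonnegative terms, so all but $o(r)$ regular points are surrounded.

**Lemma C.5.** *There is $c_*=c_*(d,L,R,\sigma)>0$ with the following property. Let $z$ be surrounded, let $u$ be a unit vector, and suppose that $t=u^\top\tilde z\in[-\rho,\rho]$. Then*
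$$g(u)\le1-c_*\min\{1,|t|/\delta\}.$$
*If $t=0$, then also $g(u)>-1$.*

*Proof.* Write $u=(w,b)$. Since $|b|\le\|w\|+\rho$, we have $\|w\|\ge\frac12$. In $D_z$, keep only the points within $2R\delta$ of $z$, and apply Lemma B.3 to $\mu_z/c_z$. For every $s$, this gives
$$D_z(w,s)\ge\frac{\epsilon_0}d\min\Big\{1,\frac{|s|}{2R\delta}\Big\}.$$
Lemma C.2 with $T=\{z\}$ and $t_z'=0$ gives $g(u)\le1-D_z(w,t)+|t|/(r\rho)$. The last term is at most $r^{-1}\min\{1,|t|/\delta\}$, which proves the first claim. If $t=0$, take $t_z'=-\rho$ instead. Then $g(u)\ge-1-1/r+\epsilon_0/d>-1$. ∎

*Proof of Theorem 3.2.* Item 3 follows from $\delta V=2\Lambda+o(r)$ and Lemma B.1(c).

By (8), all but $o(r)$ regular points are surrounded and have $W_z\le2P_z+1\le3L$. Fix such a $z$, and recall that $g(u_j)=\operatorname{sign}(a_j)$. By Lemma C.5, every kink of $J_z$ contains $z$, and no kink of a negative neuron does. Hence (6) is an equality for small $y$.

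By (7), $z$ is then a strict local minimum. Also by (7), the normals of $J_z$ span $\mathbb R^d$, so $z$ is a vertex. Finally, $|\mu_z|\ge1/(dL)$, so $\lambda_z>0$ by (4), and $\Phi(z)=-1$. Removing regularity proves item 1. It also shows that
$$E=\{z\in Z:z\notin H_j\text{ for some }j\in J_z\}\quad\text{has size }o(r).\tag{10}$$

An unanchored positive neuron either has $N_j<d$ or belongs to $J_z$ for some $z\in E$. By (8)–(10), such neurons have total weight $o(r/\delta)=o(V)$. Since $V_-=(\frac12+o(1))V$, item 2 follows. ∎

## Appendix D. Proofs for the attacks

*Proof of Theorem 3.3.* Draw $d$ neurons independently, with probabilities $|a_j|/V$, and fix $p\in S$. Before each draw, choose $e\ne0$ orthogonal to the normals drawn so far. With probability at least $\eta/r$, the next kink contains $p$ and has $w_j^\top e\neq0$. So with probability at least $(\eta/r)^d$, the intersection of the $d$ kinks is exactly $\{p\}$. These events are disjoint for different $p$, which bounds $|S|$.

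By (7), (8) and (10), all but $o(r)$ regular points have $s_1(z,J_+)\ge4/(R\delta)$. This eventually exceeds $\eta V/r$, because $\delta V\le Cr$ and $\eta\to0$. Removing regularity completes the proof. ∎

**Lemma D.1.** *There are $c_1,c_2>0$ such that w.h.p. at least $c_1r$ points of $Z$ have $s_{d^2}(z,J_+)\ge c_2/\delta$.*

*Proof.* Let $\alpha=\mathbb E[\omega_1]_+$ for a uniform unit vector $\omega$. If $z$ is $\epsilon$-round and $\mu$ is admissible, then
$$\alpha|\mu|\le\alpha\sum_y\mu(y)\|y\|=\mathbb E_\omega h_\mu(\omega)\le1+\epsilon .$$
Thus $P_z\le(1+\epsilon)/\alpha$. By (8) and (10), all but $o(r)$ round points lie outside $E$ and have $W_z\le2P_z+\epsilon$.

For such a point, let $\xi$ place mass $\delta a_j\|w_j\|/2$ at $w_j/\|w_j\|$ for each $j\in J_z$. By (6), the measure $\xi$ and the vector $\zeta=\zeta_z$ have two properties:

- $|\xi|\le1/\alpha+C\epsilon$.
- The function $K(y)=\zeta^\top y+\int[\omega^\top y]_+\,d\xi(\omega)$ is at least $1$ at some point within $\epsilon$ of each unit vector.

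We claim that for small $\epsilon=\epsilon(d)$, these properties force $\xi$ to have mass at least $1/(2\alpha)$ outside any union $e_1^\perp\cup\dots\cup e_{d^2}^\perp$. The lemma then follows from Lemma B.1(c), with $c_2=1/\alpha$.

Suppose that the claim fails along a sequence $\epsilon\to0$, with unit vectors $e_i$. Evaluating $K$ near $-\zeta/\|\zeta\|$ shows that $\zeta$ stays bounded. Pass to a subsequence on which $\zeta$ and the $e_i$ converge and $\xi$ converges weakly. In the limit, $K\ge1$ on the sphere, while its spherical average is $\alpha|\xi|\le1$. Hence $K(y)=\|y\|$ and $|\xi|=1/\alpha$.

The one-sided derivatives of $K$ at $e_i$ in the directions $\pm v$ add up to $\int_{e_i^\perp}|\omega^\top v|\,d\xi$. The norm is differentiable at $e_i$, so this vanishes for all $v$, and $\xi(e_i^\perp)=0$.

For some $b>0$, the open set $\{\omega:|\omega^\top e_i|>b\text{ for all }i\}$ therefore has limiting mass greater than $1/(2\alpha)$. By weak convergence, the same holds far along the sequence. There this set also avoids all $d^2$ hyperplanes, which is a contradiction. ∎

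*Proof of Theorem 3.4.* Almost surely, no $d+1$ hyperplanes spanned by pairwise disjoint $d$-subsets of $Z$ have a common point. Indeed, the determinant of their coefficient vectors is a nonzero polynomial in the points.

**False outputs.** Fix $p\notin Z$. Among the $d$-subsets of $Z$ whose hyperplane contains $p$, take a maximal pairwise disjoint family. It has at most $d$ members, so its union $Z(p)$ has at most $d^2$ points. By maximality, every anchored kink through $p$ contains some $z\in Z(p)$, and its normal is then orthogonal to $z-p\ne0$.

Using these vectors as the $e_i$ shows that $s_{d^2}(p,J)$ is at most the unanchored weight in $J$ passing through $p$. So each output outside $Z$ deletes unanchored weight at least $\eta V/r$. By Theorem 3.2(2), there are only $o(r)$ such outputs.

**True outputs.** Choose $\eta_0$ so that $\eta_0V/r\le c_2/(2\delta)$ w.h.p. When the algorithm stops, each point from Lemma D.1 has lost weight at least $c_2/(2\delta)$ from the kinks through it. A kink contains at most $d$ points of $Z$, so the total deleted weight is at least $c_1c_2r/(2d\delta)$.

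Every deleted neuron is either unanchored or passes through a point of
$$A=(S\cap Z)\cup\bigcup_{p\in S\setminus Z}Z(p).$$
By (9), $c_1c_2r/(2d)\le C|A|^{1/3}r^{2/3}+o(r)$. Since $|A|\le|S\cap Z|+o(r)$, we get $|S\cap Z|\ge cr$ w.h.p. By Theorem 3.2(1), $\Phi=-m$ at all but $o(r)$ points of $S$. ∎

*Proof of Theorem 4.1.* Here $V=V^*$, $\lambda$ and $g$ refer to the optimum, while $a_j,u_j,J_z,W_z$ refer to the given network. For $\epsilon\le1$, we have $\sum_zW_z\le2d\delta V\le Cr$. Choose $L$ so large that at most $\eta r/3$ points have $W_z>3L$. By Lemma B.1(d), enlarging $L$ if needed, we can choose $R,\sigma$ so that with probability at least $1-\eta/2$, at most $\eta r/3$ points fail to be surrounded. From now on, constants may depend on $\eta$.

Feasibility gives $\sum_ja_jg(u_j)\ge V$, and hence $\sum_{j\in J_+}a_j(1-g(u_j))\le\epsilon V$. Put
$$G_z=\delta\sum_{j\in J_z}a_j\min\{1,|u_j^\top\tilde z|/\delta\}.$$
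By Lemma C.5 and $N_j\le d$, the sum of $G_z$ over surrounded points is at most $C\epsilon r$. So all but $\eta r$ points are surrounded and satisfy $W_z\le3L$ and $G_z\le C_1\epsilon$.

Fix such a point and put $\vartheta=RC_1\epsilon/2$, which is less than $1$ if $C_\eta$ is large. The neurons of $J_z$ with $|u_j^\top\tilde z|>\vartheta\delta$ have total weight at most $2/(R\delta)$. By (7), the remaining ones satisfy $\delta\sum_ja_j|w_j^\top e|\ge2/R$ for every unit $e$. So one of them has $|w_j^\top e|\ge2/(3RL)$.

Choose $d$ such neurons in turn, each time with $e$ orthogonal to the normals already chosen. The matrix of their normals has rows of norm at most $1$ and determinant at least $(2/(3RL))^d$ in absolute value. Their kinks therefore meet in a vertex within distance $C\vartheta\delta\le C_\eta\epsilon\delta$ of $z$. ∎
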